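# Uniform-in-time propagation of chaos for the mean-field Langevin dynamics with logarithmic or no regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent on a two-layer network of width $N$ is an interacting particle system whose infinite-width limit is the mean-field Langevin dynamics. Suzuki, Nitanda and Wu bounded the weak error between the two by $\mathcal O(1/N)$, uniformly in time, for convex regularizers of super-quadratic growth. Later uniform bounds allow quadratic regularizers but still need a logarithmic Sobolev inequality. We prove the optimal rate $\mathcal O(1/N)$, uniformly in time and for any interaction strength and positive noise level, in two regimes where this inequality can fail. The first allows general bounded neurons and nonconvex regularizers of merely logarithmic growth. The second allows saturating activations such as $\tanh$ with *no regularizer at all*, and its constants are uniform as the weight decay vanishes. The proof replaces exponential ergodicity by a bound on the Fisher–Rao length of the mean-field trajectory.

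## 1 Introduction

**Mean-field neural networks.** A two-layer network in the mean-field scaling is an average $f_{\boldsymbol X}(z)=\frac1N\sum_{i=1}^N h_z(x_i)$ of $N$ neurons. For a convex loss, the risk is a convex function of the distribution of the parameters $x_i$. This underlies the global convergence results at infinite width (Mei et al., 2018; Hu et al., 2019).

**Mean-field Langevin dynamics.** With Gaussian noise in the gradient, the infinite-width dynamics converges exponentially under a logarithmic Sobolev inequality, or LSI (Nitanda et al., 2022; Chizat, 2022). To apply such a result to a finite network, one needs a particle approximation error that does not grow with training time. Suzuki et al. (2023) obtained a weak error $\mathcal O(1/N)$ for convex regularizers growing like $|x|^{2+\delta}$. Chen et al. (2025) proved uniform propagation of chaos for quadratic regularizers.

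Both arguments need an LSI, which forces sub-Gaussian tails. For weight decay, the LSI constant also degenerates as the regularization strength tends to zero. We ask how much regularization the uniform bound actually requires.

### 1.1 Our contributions

Let $\mu_t^N$ be the empirical distribution of the neurons, and let $\mu_t$ be its infinite-width limit.

**Theorem** (informal). *Suppose that the Gibbs measure of the regularizer has a moment of some positive order, or that the activation saturates and the weight decay is small or zero. Under mild regularity conditions, smooth observables $\Phi$ and all inputs $z$ satisfy*
$$\sup_{t\ge0}\big|\mathbb E\Phi(\mu^N_t)-\Phi(\mu_t)\big|=\mathcal O(1/N),\qquad \sup_{t\ge0}\mathbb E\big[(f_{\mu^N_t}(z)-f_{\mu_t}(z))^2\big]=\mathcal O(1/N).$$

- The first regime contains every regularizer of Suzuki et al. (2023), as well as weight decay. It also contains heavy-tailed cases with no Poincaré inequality. For the regularizer $\frac12\log(1+|x|^2)$, it covers exactly those strengths for which the entropy-regularized objective is bounded below.
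- Without a regularizer there is no stationary distribution, and the weights spread at scale $\sqrt t$. The rate $1/N$ still holds, and the infinite-width network converges to an explicit threshold network.
- We also dominate the joint law of all $N$ neurons by that of independent neurons. This yields concentration bounds for every bounded test function.

To our knowledge, no uniform-in-time particle bound was available for strongly interacting networks with heavy-tailed regularization, or for their noisy training without regularization. Appendix A discusses related work and the origin of our tools.

## 2 Preliminaries

A neuron with parameter $x\in\mathbb R^d$ maps an input $z\in\mathcal Z$ to $h_z(x)\in\mathbb R$. We write $\mu(\phi)=\int\phi\,\mathrm d\mu$ and $f_\mu(z)=\mu(h_z)$. Given training inputs $z_1,\dots,z_n$ and losses $\ell_1,\dots,\ell_n$, set $h=(h_{z_1},\dots,h_{z_n})$ and $\ell(m)=\frac1n\sum_j\ell_j(m_j)$. The gradient and Hessian of $\ell$ are denoted by $\ell'$ and $\ell''$. The objective is
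$$\mathcal L(\mu)=\ell(\mu(h))+\lambda_1\mu(r)+\lambda\int\mu\log\mu, \tag{1}$$
with regularizer $r$, regularization strength $\lambda_1\ge0$ and noise level $\lambda>0$. The first and second variations of a functional $\Phi$ are written $\frac{\delta\Phi}{\delta\mu}$ and $\frac{\delta^2\Phi}{\delta\mu^2}$.

## 3 Mean-field gradient Langevin dynamics

**The continuous dynamics.** Let $b(x,\mu)=\nabla_x[\ell'(\mu(h))\cdot h(x)+\lambda_1r(x)]$. The Wasserstein gradient flow of (1) is the law of
$$\mathrm dX_t=-b(X_t,\mu_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dB_t,\qquad\mu_t=\mathrm{Law}(X_t). \tag{2}$$

**Particle discretization.** The network of width $N$ follows
$$\mathrm dX^i_t=-b(X^i_t,\mu^N_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dB^i_t,\qquad\mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}, \tag{3}$$
with independent Brownian motions and i.i.d. initial values of law $\mu_0$. Let $\rho_t$ be the joint law of the particles. Under the assumption below, $|x|^2$ is a Lyapunov function and the interaction is bounded and Lipschitz in total variation. Both equations are therefore well posed.

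## 4 Main assumptions and the Fisher–Rao length

**Assumption 1.** *The losses $\ell_j$ are smooth and convex. The neurons are smooth, and $h_z,\nabla h_z,\nabla^2h_z$ are uniformly bounded. The law $\mu_0$ has bounded support. One of the following holds.*

**(A) Weak confinement.** *The function $r$ is smooth, $\nabla r$ has polynomial growth, $\inf_xx\cdot\nabla r(x)>-\infty$, and $\int(1+|x|)^ae^{-\lambda_1r(x)/\lambda}\mathrm dx<\infty$ for some $a>0$.*

**(B) Saturating activation.** *We have $r(x)=|x|^2/2$, $0\le\lambda_1\le\lambda/2$, and $h_z(x)=\vartheta(x\cdot z)$, where $|\vartheta'(s)|\le C(1+|s|)^{-2}$ and $|\vartheta''(s)|\le C(1+|s|)^{-3}$.*

- Condition (A) holds for $r(x)=(1+|x|^2)^{p/2}$ with any $p,\lambda_1>0$.
- For $r(x)=\frac12\log(1+|x|^2)$, condition (A) holds if and only if $\lambda_1>d\lambda$. For smaller $\lambda_1$, the objective (1) is unbounded below.
- Condition (B) covers $\tanh$, the logistic function, $\mathrm{erf}$ and $\arctan$. A bias is included by appending a constant coordinate to $z$.

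**Proximal Gibbs distribution.** Earlier analyses assume an LSI for the measure proportional to $\exp(-[\ell'(\mu(h))\cdot h+\lambda_1r]/\lambda)$. Under (A) this measure may have polynomial tails, and under (B) with $\lambda_1=0$ it does not exist. We instead control $\int\|\partial_t\log\mu_t\|_{L^q(\mu_t)}\,\mathrm dt$, after rescaling space in case (B). For $q=2$ this is the Fisher–Rao length of the trajectory. An arbitrarily slow polynomial rate of convergence suffices to make it finite away from the initial time.

## 5 Convergence guarantee for finite-width neural networks

Under (A), let $\mathcal C$ be the set of functions with $\|\phi\|_\infty+\mathrm{Lip}(\phi)\le1$. Under (B), let $\mathcal C$ be the set of mixtures $\int h_z\,\xi(\mathrm dz)$, where $\xi$ is a signed measure of total variation at most one. We call $\Phi$ *admissible* if it has a bounded second variation and, up to additive constants, its first variations all lie in a fixed multiple of $\mathcal C$.

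**Example 1.** The output $f_\mu(z)$ is admissible. So are the training and test errors for a loss whose first two derivatives are bounded on the range of the network. Under (A), every functional allowed by Suzuki et al. (2023) is admissible.

When (1) has a minimizer $\mu^*$, we decompose
$$\mathbb E\Phi(\mu^N_t)-\Phi(\mu^*)=\underbrace{\Phi(\mu_t)-\Phi(\mu^*)}_{\text{(I)}}+\underbrace{\mathbb E\Phi(\mu^N_t)-\Phi(\mu_t)}_{\text{(II)}}.$$
All constants below are independent of $N$ and $t$. Under (B) they are also independent of $\lambda_1$.

### 5.1 Bounding the ergodicity term (I)

**Theorem 1** (Polynomial ergodicity). *There are $C,a>0$ such that the following hold.*

*(i) Under (A), $\|\mu_t-\mu^*\|_{\rm TV}\le C(1+t)^{-a}$.*

*(ii) Under (B) with $\lambda_1=0$, define the threshold neurons $h^\infty_z(y)=\lim_{s\to\infty}\vartheta(s\,y\cdot z)$. Let $\mu^\infty$ minimize $\ell(\mu(h^\infty))+\lambda\,\mathrm{KL}(\mu,\mathcal N(0,2I))$. Then*
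$$\big\|\mathrm{Law}\big(X_t/\sqrt{1+\lambda t}\big)-\mu^\infty\big\|_{\rm TV}\le C(1+t)^{-a}.$$

The proof is in Appendix B.3.

### 5.2 Bounding the propagation of chaos term (II)

**Theorem 2** (Uniform propagation of chaos). *Let Assumption 1 hold.*

*(i) There are $q_0,C<\infty$ such that, for every $M\ge1$ and every bounded measurable $\Psi\ge0$ on $(\mathbb R^d)^N$,*
$$\rho_t(\Psi)\le C\|\Psi\|_{L^{q_0}(\mu_t^{\otimes N})}+C_MN^{-M}\|\Psi\|_\infty\qquad\text{for all }t\ge0.$$

*(ii) For every admissible $\Phi$,*
$$\sup_{t\ge0}|\mathbb E\Phi(\mu^N_t)-\Phi(\mu_t)|\le C_\Phi/N.$$

The rate is optimal, since $\mathbb E(f_{\mu_0^N}(z)-f_{\mu_0}(z))^2=\mathrm{Var}_{\mu_0}(h_z)/N$. We center at the deterministic limit $\mu_t$. Theorem 2 of Suzuki et al. (2023) centers at the flow (2) started from $\mu_0^N$; the two agree when $\mu_0$ is a point mass.

The proof occupies Appendices B–D and has three steps. First, we show that $\partial_t\log\mu_t$ decays faster than $1/t$ in every $L^q(\mu_t)$. Second, we compare $\rho_t$ with a tilted version of $\mu_t^{\otimes N}$. An integration by parts in one particle expresses the error through $\partial_t\log\mu_t$ and removes all gradients of the neurons. A truncated Rényi divergence with decreasing exponent then stays bounded, which proves (i). Third, we test the one-particle marginal against an adjoint equation to obtain (ii).

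### 5.3 Putting things together

**Corollary 1.** *Under Assumption 1, for all $t\ge0$, $\epsilon>0$ and measurable $\phi$ with $|\phi|\le1$,*
$$\mathbb E|\mu_t^N(\phi)-\mu_t(\phi)|^2\le\frac CN,\qquad\mathbb P\big(|\mu_t^N(\phi)-\mu_t(\phi)|>\epsilon\big)\le Ce^{-cN\epsilon^2}+C_MN^{-M}.$$
*Under (A), every admissible $\Phi$ satisfies $|\mathbb E\Phi(\mu^N_t)-\Phi(\mu^*)|\le C_\Phi(N^{-1}+(1+t)^{-a})$. Under (B) with $\lambda_1=0$,*
$$\mathbb E\big(f_{\mu^N_t}(z)-\mu^\infty(h_z^\infty)\big)^2\le CN^{-1}+C_z(1+t)^{-a}.$$

*Proof.* The first two bounds follow from Theorem 2(i) and Hoeffding's inequality. For the others, combine Theorems 1 and 2. In the last bound, also use that $\mu^\infty$ is dominated by a multiple of a Gaussian, and that $\vartheta(s)$ approaches its limits at rate $1/|s|$. $\square$

## 6 Conclusion

The uniform weak error $\mathcal O(1/N)$ does not require a spectral gap. Logarithmic confinement suffices for general bounded neurons, and saturating networks need no confinement.

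**Limitations and future directions.** We treat continuous time and a finite training set. The constants depend on $n$, $d$ and $\lambda$, and may be very large at low noise. We do not settle the case where $e^{-\lambda_1r/\lambda}$ is integrable but has no moment of positive order, or the unregularized case for arbitrary bounded neurons.

# Appendix

## A Additional related works

### A.1 Optimization of mean-field neural networks

Nitanda (2024) improved the constants in the particle approximation of the objective. Chewi et al. (2024) and Wang (2024) proved LSIs uniform in $N$. Arnese and Lacker (2026) obtained the sharp marginal entropy rate uniformly in time, under strong displacement convexity and small interaction. All these long-time results use an LSI.

An and Wang (2026) proved local algebraic stability of the limiting equation without a spectral gap. For noiseless training, Glasgow and Bruna (2026) proved uniform particle bounds assuming that the square root of the excess loss is integrable in time. That assumption plays a role similar to our finite length, which we prove rather than assume.

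### A.2 Interacting particle systems and propagation of chaos

Delarue and Tse (2021) proved uniform weak rates on the torus, and Lacker and Le Flem (2022) proved sharp marginal rates under an LSI and weak interaction.

Several of our tools come from earlier work:

- The tilted product measure underlies the modulated free energy of Bresch et al. (2019).
- Rosenzweig and Serfaty (2024) used self-similar variables for unconfined log and Riesz gases. Here the rescaled neurons become discontinuous, so the estimates must avoid their gradients.
- The energy in Lemma 2 adapts the one in Theorem 4 of Suzuki et al. (2023).
- Lemma 3 is a weighted, time-dependent form of the analyticity of symmetric diffusion semigroups (Stein, 1970).
- Weak Poincaré inequalities are due to Röckner and Wang (2001), and time-dependent exponents go back to Gross (1975).
- The short-time Girsanov bound follows Jabir (2019). The replacement argument in Lemma 7 is from Chassagneux et al. (2022).

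## B Basic properties of the solution

Constants $C<\infty$ and $c,a>0$ may change from line to line. A dot denotes a time derivative, and $\|\cdot\|_q$ is the norm of $L^q(\mu_t)$.

### B.1 A common form for the two regimes

After rescaling time and dividing $\ell$ and $\lambda_1$ by $\lambda$, we may assume $\lambda=1$. Call the resulting time $\tau$.

Under (A), set $\kappa=0$, $t=1+\tau$, $\varsigma_t=1$ and $U=\lambda_1r$. Under (B), set
$$\kappa=1,\qquad t=1+\int_0^\tau e^{2\lambda_1s}\mathrm ds,\qquad\varsigma_t^2=\frac t{1+2\lambda_1(t-1)}\in[1,t],\qquad U(y)=\frac{|y|^2}4.$$
Put $Y_t=X_\tau/\varsigma_t$ and $h_t(y)=h(\varsigma_ty)$. From now on, $\mu_t$, $\mu_t^N$ and $\rho_t$ refer to these variables. By Itô's formula,
$$\mathrm dY_t=-t^{-\kappa}\nabla_y(U+u_t\cdot h_t)(Y_t)\,\mathrm dt+\sqrt{2t^{-\kappa}}\,\mathrm dB_t,\qquad u_t=\ell'(m_t),\quad m_t=\mu_t(h_t).$$
The particles solve the same equation with $u^N_t=\ell'(\mu_t^N(h_t))$ in place of $u_t$. **Throughout the appendix, $\nabla=t^{-\kappa/2}\nabla_y$ and $\mathrm{div}=t^{-\kappa/2}\mathrm{div}_y$.**

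**Reduction to a torus.** Fix a horizon $T$ and a large $\varrho\ge T$, and work on the torus $[-2\varrho,2\varrho]^d$. Multiply $h_t$ and the test functions by a standard cutoff supported in the ball $B_\varrho$ and equal to one on $B_{\varrho/2}$. Replace $U$ by a smooth periodic function that agrees with it on $B_\varrho$. Under (A), require $\int_{B_\varrho^c}e^{-U}\le1/\varrho$. Under (B), require $U$ to stay within $1$ of $|y|^2/4$.

All densities are then smooth and positive for $t>1$, which justifies the calculations below. For fixed $N$ and $T$, the probability of leaving $B_{\varrho/2}$ tends to zero as $\varrho\to\infty$. Hence $\rho_t$ converges in total variation to its counterpart on Euclidean space. So does $\mu_t$, by the Girsanov formula for the stopped processes and the inequalities of Pinsker and Grönwall. It therefore suffices to prove estimates on $[1,T]$ with constants independent of $T$ and $\varrho$.

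Let $\nu\propto e^{-U}$ be normalized, and let $\eta=t|\dot h|+t^2|\ddot h|$. We use three properties.

**(P1)** *We have $|h|+|\nabla h|+t|\nabla\dot h|\le C$, $\eta\le C\kappa$ and $\nu(\eta^2)\le Ct^{-1/2}$.*

Only (B) needs checking. There $\omega=\dot\varsigma/\varsigma=(1-2\lambda_1)\varsigma^2/(2t^2)$ satisfies $|\dot\omega|\le2\omega/t$. With $s=\varsigma\,y\cdot z_j$, the first two time derivatives of $\vartheta(s)$ are $\omega s\vartheta'$ and $(\dot\omega+\omega^2)s\vartheta'+\omega^2s^2\vartheta''$. They vanish if $z_j=0$. Otherwise they contribute at most $C\varsigma^2t^{-1}(1+|s|)^{-1}$ to $\eta$, and $\nu((1+|s|)^{-2})\le C/\varsigma$. The gradient bounds follow from $|\nabla s|\le C$.

**(P2)** *If $\kappa=1$, then $\mathrm{Ent}_\nu(f^2)\le Ct\,\nu(|\nabla f|^2)$, where $\mathrm{Ent}_\nu(g)=\nu(g\log(g/\nu(g)))$. If $\kappa=0$, then*
$$\mathrm{Var}_\nu(f)\le C\tau^{1/2}\nu(|\nabla f|^2)+C\tau^{-a}\|f\|_\infty^2\qquad(1\le\tau\le T).$$

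The first claim follows from the Bakry–Émery criterion on the cube and the Holley–Stroock perturbation lemma. For the second, let $1\le k\le\varrho$. The lower bound on $y\cdot\nabla U$ gives $e^{-U(y)}\le k^Ce^{-U(sy)}$ for $y\in B_k$ and $s\in[1/k,1]$. Write $f(y)=f(y/k)+\int_{1/k}^1y\cdot\nabla f(sy)\,\mathrm ds$, change variables, and use the Poincaré inequality on $B_1$. This gives
$$\inf_{c\in\mathbb R}\int_{B_k}|f-c|^2\mathrm d\nu\le Ck^{C'}\nu(|\nabla f|^2).$$
Since $\nu(B_k^c)\le Ck^{-a}$, the claim follows with $k=\tau^{1/(2C')}$.

**(P3)** Call a smooth $\phi$ *regular at time $t$* if $|\phi|\le C$ and, for each $\delta\in(0,1]$, there is a smooth $\phi^\delta$ with
$$\nu(|\phi-\phi^\delta|^2)+\delta^2t^\kappa\nu(|\nabla\phi^\delta|^2)\le C\delta.$$
*Under (A), smooth members of $\mathcal C$ are regular. Under (B), the functions $h_z(\varsigma_t\,\cdot)$ are regular, uniformly in $z$ and $t$.*

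Under (A), take $\phi^\delta=\phi$. Under (B), the function depends on one coordinate and has bounded variation in it. Mollify it in that coordinate at scale $\delta$ before applying the cutoff.

**Notation.** Let $\pi_t=e^{-V_t}\nu$ be the probability measure with $V_t=u_t\cdot h_t+\text{const}$. It is comparable to $\nu$, so (P2) also holds for $\pi_t$. Define
$$w=\frac{\mathrm d\mu}{\mathrm d\pi},\quad\psi=\log w,\quad\sigma=\partial_t\log\mu,\quad I=\mu(|\nabla\psi|^2),\quad A=\ell''(m)\succeq0.$$
Write $\mathrm{div}_\pi v=\pi^{-1}\mathrm{div}(\pi v)$. The generator of $Y$ is $L=\mathrm{div}_\pi\nabla$, and its transition operators are $P_{s,t}$. Put $\Delta_\mu=\mathrm{div}_\mu\nabla=L+\nabla\psi\cdot\nabla$. Then
$$\sigma=\Delta_\mu\psi,\qquad\dot w=Lw+\dot Vw,\qquad|\dot V|\le C|\dot u|+C(\eta+\nu(\eta))/t. \tag{4}$$
Finally, let $\boldsymbol\mu=\mu^{\otimes N}$, $\bar h=h-m$, $e=\mu^N(\bar h)$ and $\beta=\mathbb Ee$.

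### B.2 Short times

**Lemma 1.** *There is $t_1\in(1,2]$ such that, for $t\le t_1$ and smooth $\phi$,*
$$\|\mathrm d\rho_t/\mathrm d\boldsymbol\mu_t\|_{L^2(\boldsymbol\mu_t)}\le C,\qquad|\mathbb E\mu^N_t(\phi)-\mu_t(\phi)|\le C\|\phi\|_\infty/N.$$
*Moreover, $|\dot u|\le C$ on $[1,2]$, and $w_{t_0}\le C$ for $t_0=(1+t_1)/2$.*

*Proof.* On path space, the particle system has density $Z=\exp(\mathsf M-\langle\mathsf M\rangle/2)$ with respect to $N$ independent copies of $Y$. Here $\langle\mathsf M\rangle\le CN\int_1^{t_1}|e_s|^2\mathrm ds$. Under the product law, Cauchy–Schwarz gives $\mathbb EZ^2\le(\mathbb E\exp(6\langle\mathsf M\rangle))^{1/2}$. By the inequalities of Jensen and Hoeffding, this is bounded if $t_1-1$ is small.

Let $g_s=\nabla h_s\nabla P_{s,t}\phi$, which takes values in $\mathbb R^n$. Itô's formula gives
$$\mathbb E\mu^N_t(\phi)-\mu_t(\phi)=-\mathbb E\int_1^t(u^N_s-u_s)\cdot\mu^N_s(g_s)\,\mathrm ds.$$
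Under the product law, the paths $s\mapsto g_s(Y_s^i)$ are i.i.d. in $L^2([1,t])$. By the Burkholder–Davis–Gundy (BDG) inequality, their fourth moments are at most $C\|\phi\|_\infty^4$. Hölder's inequality and the bound on $Z$ therefore let us replace $\mu_s^N(g_s)$ by $\mu_s(g_s)$ at cost $C\|\phi\|_\infty/N$. Also $|\mathbb E(u^N-u)|\le C(|\beta|+1/N)$. The bias is thus at most
$$C\|\phi\|_\infty\Big[N^{-1}+\Big(\int_1^t|\beta_s|^2\mathrm ds\Big)^{1/2}\Big].$$
Apply this to the components of $h_t$ and use Grönwall's inequality.

Next, $\dot m=\mu(\dot h+Lh)$ and $|Lh|\le C(1+|y|)^C\mathbf 1_{B_\varrho}$. The process stopped on leaving $B_\varrho$ has bounded moments on $[1,2]$, so $|\dot u|\le C$ there.

For $\phi\ge0$ and $\phi_s=P_{s,t_0}\phi$, we have $\frac{\mathrm d}{\mathrm ds}\pi_s(\phi_s)=-\pi_s(\dot V\phi_s)$. Hence $\nu(\phi_s)\le C\nu(\phi)$. The interior $L^1$-to-$L^\infty$ estimate for parabolic equations, applied on a fixed ball, bounds $\phi_1$ on the initial support by $C\int_1^{t_0}\nu(\phi_s)\,\mathrm ds$. Therefore $\mu_{t_0}(\phi)\le C\nu(\phi)$. $\square$

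### B.3 Polynomial ergodicity

**Lemma 2.** *For $t\ge t_1$, $\|\sigma\|_2\le Ct^{-1-a}$. For $t\ge t_0$,*
$$t|\dot u|+t|\dot A|+\pi(|w-1|)+\mu(\eta^2)+\int_t^TI\le Ct^{-a},\qquad\pi(w^2)\le C,\qquad\|w\|_\infty\le Ct^C.$$
*Furthermore, $|\dot V|+|\nabla\dot V|\le C/t$, $\|\dot V\|_{L^2(\pi)}\le Ct^{-1-a}$, and*
$$\pi(|\dot V|f^2)\le\pi(|\nabla f|^2)+Ct^{-1-a}\pi(f^2). \tag{5}$$

*Proof.* **Step 1: free energy.** The entropy inequality states that $k\,\pi(\eta f^2)\le\mathrm{Ent}_\pi(f^2)+\pi(f^2)\log\pi(e^{k\eta})$. Taking $k$ large and using (P1) and (P2), we get, for every $\epsilon>0$,
$$\pi(\eta f^2)\le\epsilon t\,\pi(|\nabla f|^2)+C_\epsilon\kappa\,t^{-1/4}\pi(f^2). \tag{6}$$
Let $\mu^*_t$ minimize $\mathcal L_t(\mu)=\ell(\mu(h_t))+\mathrm{KL}(\mu,\nu)$. It equals its own proximal Gibbs measure, so it is comparable to $\nu$. Put $\mathcal E=\mathcal L_t(\mu_t)-\mathcal L_t(\mu^*_t)$. Convexity of $\ell$ gives the entropy sandwich of Nitanda et al. (2022) and Chizat (2022):
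$$\mathrm{KL}(\mu_t,\mu_t^*)\le\mathcal E\le\mathrm{KL}(\mu_t,\pi_t).$$
Differentiating and applying (6) with $f=\sqrt w$,
$$\dot{\mathcal E}\le-I+C(\mu(\eta)+\nu(\eta))/t\le-I/2+C\kappa\,t^{-5/4}. \tag{7}$$
In particular, $\int_{t_0}^TI\le C$.

**Step 2: speed.** Fix $t\ge t_1$, and set $s_0=(1+t)/2$ and $\varepsilon=\sup_{[s_0,t]}\|\eta\|_2$. We claim that
$$t^2\|\sigma_t\|_2^2\le C\int_{s_0}^tI+C\varepsilon^2. \tag{8}$$
For $s\in[s_0,t]$, put $k=u\cdot\dot h$, $H=\dot u\cdot h+k$, $\xi=\sigma+H$, and
$$E=\tfrac12\mu(\sigma^2)+\mu(k\sigma)+\tfrac12\dot m\cdot A\dot m+C_0\varepsilon^2/t^2.$$
We have $\nabla\xi=\nabla\dot\psi$, $\dot m=\mu(\sigma h+\dot h)$ and $\dot u=A\dot m$. Differentiating $\sigma\mu=\mathrm{div}(\mu\nabla\psi)$ gives
$$\partial_s(\sigma\mu)=\mathrm{div}(\sigma\mu\nabla\psi+\mu\nabla\xi)-\kappa\sigma\mu/s.$$
An integration by parts gives $-\mu(\sigma\nabla\psi\cdot\nabla\xi)=\frac12\mu(\sigma\xi^2)+\mu(H\nabla\psi\cdot\nabla\xi)$. Hence
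$$\begin{aligned}\dot E={}&-\|\nabla\xi\|_2^2+\mu(H\nabla\psi\cdot\nabla\xi)+\mu\big(\sigma^2H+\tfrac12\sigma H^2-\tfrac\kappa s\sigma\xi+\dot k\sigma\big)\\&+\dot u\cdot\mu(2\sigma\dot h+\ddot h)+\tfrac12\dot m\cdot\dot A\dot m.\end{aligned}$$
Let $v=\|\sigma\|_2+\varepsilon/t$. For large $C_0$, we have $E\asymp v^2$. Moreover,
$$|\dot m|+|\dot u|+|\dot A|+\|H\|_2+t\|\dot k\|_2\le Cv,\qquad\|H\|_\infty\le C(v+1/t).$$
Thus $\dot E\le-\|\nabla\xi\|_2^2+C(v+1/t)(\sqrt I\|\nabla\xi\|_2+v^2)$.

Since $A\succeq0$, we also have $-\mu(\nabla\psi\cdot\nabla\xi)=\mu(\sigma\xi)\ge\|\sigma\|_2^2-Cv\varepsilon/t$. Therefore
$$v^2\le2\sqrt I\|\nabla\xi\|_2+Cv\varepsilon/t.$$
Use this to bound $v^3$ and $E$, and apply Young's inequality:
$$\dot E\le-\tfrac12\|\nabla\xi\|_2^2+C(I+1/t)E+CI/t^2,\qquad E\le C\sqrt I\|\nabla\xi\|_2+C\varepsilon^2/t^2.$$
It follows that $\tilde E=(s-s_0)^2E$ satisfies $\dot{\tilde E}\le C(I+1/t)\tilde E+C(I+\varepsilon^2/t)$. Grönwall's inequality proves (8).

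**Step 3: decay.** We show that $\mathcal E\le Ct^{-a}$. If $\kappa=1$, then $\mathcal E\le CtI$ by (P2), and (7) gives the claim.

If $\kappa=0$, then (8) gives $\int_{t_1}^Tt\|\sigma\|_2^2\,\mathrm dt\le C$. Hence $\int_{t_0}^t\|\dot V\|_\infty\le C+C\sqrt{\log t}$. The maximum principle in (4) yields $\|w\|_\infty\le C_\epsilon t^\epsilon$ for every $\epsilon>0$. By (P2),
$$\mathcal E\le\mathrm{Var}_\pi(w)\le Ct^{1/2}\|w\|_\infty I+Ct^{-a}\|w\|_\infty^2\le Ct^{3/4}I+Ct^{-a/2}.$$
Averaging over $[t/2,t]$ proves the claim, since $\mathcal E$ is nonincreasing.

Now (7) bounds $\int_t^TI$. By Pinsker's inequality, $\mu_t$ is within $Ct^{-a}$ of $\mu_t^*$ in total variation. So is $\pi_t$, because the proximal Gibbs map is Lipschitz in total variation. This bounds $\pi(|w-1|)$, and then $\mu(\eta^2)$ by (P1).

Inequality (8) now bounds $\sigma$, $\dot u$ and $\dot A$. The assertions about $\dot V$ follow from (4), (6) and (P1). The maximum principle bounds $\|w\|_\infty$. Finally, $\frac{\mathrm d}{\mathrm dt}\pi(w^2)=-2\pi(|\nabla w|^2)+\pi(\dot Vw^2)$, so (5) bounds $\pi(w^2)$. $\square$

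*Proof of Theorem 1.* Lemma 2 gives $\|\mu_{t'}-\mu_t\|_{\rm TV}+\|\mu_t-\pi_t\|_{\rm TV}\le Ct^{-a}$ for $t'\ge t\ge t_1$. These bounds pass to $\mathbb R^d$. Hence $\mu_t$ converges at this rate to a fixed point of the proximal Gibbs map for the features $\lim_th_t$. By the entropy sandwich, this fixed point is the minimizer. $\square$

### B.4 Higher integrability of the speed

For $\phi_s=P_{s,t}\phi$, we have $(\partial_s+L)\phi_s=0$, and therefore
$$(\partial_s+L)L\phi_s=-\nabla\dot V\cdot\nabla\phi_s-\kappa s^{-1}L\phi_s. \tag{9}$$

**Lemma 3.** *Let $p>1$, $0\le\alpha<1$ and $\max(t_0,t/2)\le s<t$. With $J=\pi_t((1+\phi^2)^{p/2}w_t^\alpha)$,*
$$\pi_s\big(|(t-s)L\phi_s|^pw_s^\alpha\big)+\alpha\int_s^t\pi\big(|\nabla\phi||\nabla\psi|w^\alpha\big)\le C_{p,\alpha}J.$$

*Proof.* By (4), every smooth function $g$ of time and space satisfies
$$\frac{\mathrm d}{\mathrm ds}\pi(gw^\alpha)=\pi\Big(w^\alpha\big[(\partial_s+L)g+\alpha(1-\alpha)|\nabla\psi|^2g-(1-\alpha)\dot Vg\big]\Big).$$
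Let $v=\delta(t-s)L\phi_s$, with $\delta>0$ small. By (9),
$$(\partial_s+L)v=-\delta\,\mathrm{div}_\pi(k\nabla\phi_s)+\dot Vv,$$
where $k=1+(t-s)(\kappa/s+\dot V)$ is bounded.

Take $g=\mathsf n^p$ with $\mathsf n=(1+\phi_s^2+v^2)^{1/2}$. Its Hessian in $(\phi_s,v)$ is comparable to $\mathsf n^{p-2}$ times the identity. Hence
$$(\partial_s+L)g\ge c\,\mathsf n^{p-2}(|\nabla\phi_s|^2+|\nabla v|^2)+(\partial_vg)(\partial_s+L)v.$$
After integration by parts, the divergence term has absolute value at most
$$C\delta\,\pi\Big(w^\alpha\big[\mathsf n^{p-2}|\nabla\phi_s|(|\nabla\phi_s|+|\nabla v|)+\alpha\,\mathsf n^{p-1}|\nabla\phi_s||\nabla\psi|\big]\Big).$$
For small $\delta$ it is absorbed, leaving
$$\frac{\mathrm d}{\mathrm ds}\pi(gw^\alpha)\ge c\,\pi\big(w^\alpha[\mathsf n^{p-2}|\nabla\phi_s|^2+\alpha\,\mathsf n^p|\nabla\psi|^2]\big)-\frac Cs\pi(gw^\alpha).$$
Integrate up to $t$, where $v=0$, and use $\mathsf n^{p-1}\ge1$. $\square$

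**Lemma 4.** *Let $\hat\sigma=(1+|\psi|^3)|\sigma|+|\dot h|$. For each $q<\infty$ there is $a_q>0$ such that $\|\hat\sigma\|_q\le C_qt^{-1-a_q}$ for $t\ge t_1$.*

*Proof.* Let $q\ge2$, let $q'$ be its conjugate exponent, and let $\|\phi\|_{L^{q'}(\mu_t)}=1$. Put $s_0=(1+t)/2$. By (9),
$$t^\kappa\mu_t(\sigma\phi)=t^\kappa\mu_t(L\phi)=s_0^\kappa\mu_{s_0}(L\phi_{s_0})-\int_{s_0}^ts^\kappa\mu_s(\nabla\dot V\cdot\nabla\phi_s)\,\mathrm ds.$$
Apply Lemma 3 with $\alpha$ close to one and $p=\alpha q'>1$. Jensen's inequality gives $J\le C$. Given $\epsilon>0$, we can arrange that $\|w\|_\infty^{1-\alpha}\le Ct^\epsilon$. Then
$$\mu_s(|L\phi_s|)\le\frac{Ct^\epsilon}{t-s},\qquad\int_{s_0}^t\mu(|\nabla\phi||\nabla\psi|)\le Ct^\epsilon.$$

For $s\le t-(t_1-t_0)$, write $-\mu(\nabla\dot V\cdot\nabla\phi_s)=\mu(\dot V\Delta_\mu\phi_s)$ and use $|\dot V|\le C/t$. On the remaining interval of fixed length, use $|\nabla\dot V|\le C/t$. There $\int\mu(|\nabla\phi_s|)\,\mathrm ds\le C$, by the BDG inequality for the martingale $\phi_s(Y_s)$.

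By duality, $\|\sigma\|_q\le C_{q,\epsilon}t^{-1+2\epsilon}$ for all $q$ and $\epsilon$. Interpolating between $L^2$ and $L^{2q}$ and using Lemma 2 gives $\|\sigma\|_q\le C_qt^{-1-a_q}$. To conclude, note that $\mu(e^{|\psi|})\le\pi(w^2)+1\le C$, that $\eta\le C$, and that $\mu(\eta^2)\le Ct^{-a}$. $\square$

## C Computation of error terms

Lemma 1 covers $t\le t_1$, so we now assume $t\ge t_1$. The claims are trivial for bounded $N$, so we also assume that $N$ is large.

### C.1 Dynamics of the density ratio

Write $(x_1,\dots,x_N)$ for a configuration, and define
$$W=1+N|e|^2,\qquad G=N[\ell(m+e)-\ell(m)-u\cdot e],\qquad Q=\exp(-G)\boldsymbol\mu,\qquad R=\frac{\mathrm d\rho}{\mathrm dQ}.$$
Then $0\le G\le CW$, $W\le CN$ and $Q\le\boldsymbol\mu$. Hoeffding's inequality gives $\boldsymbol\mu(\exp(cW))\le C$.

Since $\nabla_iG=(u^N-u)\cdot\nabla h(x_i)$, the Fokker–Planck equation reads
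$$\dot\rho=\sum_i\mathrm{div}_i\big(\rho\,[\nabla\psi(x_i)+\nabla_i\log R]\big).$$
Let $D=\partial_t-\sum_i\nabla\psi(x_i)\cdot\nabla_i$ and $\mathcal V=DG$. Then $\frac{\mathrm d}{\mathrm dt}Q(g)=Q(Dg-g\mathcal V)$ and $DR=R\mathcal V+\mathrm{div}_Q\nabla R$. For $\Theta=\Theta(t,R)$, the chain rule gives
$$\frac{\mathrm d}{\mathrm dt}Q(g\Theta)=Q\Big(\Theta Dg-\nabla g\cdot\nabla\Theta+g\big[\partial_t\Theta-\Theta''|\nabla R|^2+(R\Theta'-\Theta)\mathcal V\big]\Big). \tag{10}$$

The vector $e^i=e-\bar h(x_i)/N$ does not depend on $x_i$. Define $G^i$ and $W^i$ by replacing $e$ with $e^i$, and put $\gamma_i=\exp(G-G^i)-1$. Then $|G-G^i|\le C$ and $W^i\asymp W$. By Taylor's formula,
$$\gamma_i=Ae\cdot\bar h(x_i)+\mathcal O(W/N),\qquad\gamma_i^2\le CW/N. \tag{11}$$
Because $\exp(-G)\nabla_iG=\nabla_i(\gamma_i\exp(-G))$, integration by parts in $x_i$ gives
$$-Q\big(\zeta\,\nabla\phi(x_i)\cdot\nabla_iG\big)=Q\big(\gamma_i[\zeta\,\Delta_\mu\phi(x_i)+\nabla\phi(x_i)\cdot\nabla_i\zeta]\big) \tag{12}$$
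for smooth $\phi$ and Lipschitz $\zeta$.

We apply (12) with $\phi=\psi$. Note that $\partial_tG=N[(u^N-u)\cdot\mu^N(\dot h)-\dot u\cdot e]$ and $\dot u=A\mu(\sigma\bar h+\dot h)$. Hence
$$\partial_tG+\sum_i\gamma_i\sigma(x_i)=NAe\cdot(\mu^N-\mu)(\sigma\bar h+\dot h)+\mathcal O(W\mu^N(\hat\sigma)).$$
With $\Xi=W\mu^N(\hat\sigma)+\sqrt{NW}\,|(\mu^N-\mu)(\sigma\bar h+\dot h)|$, we obtain
$$|Q(\zeta\mathcal V)|\le CQ(|\zeta|\Xi)+\sum_iQ\big(|\gamma_i||\nabla\psi(x_i)||\nabla_i\zeta|\big). \tag{13}$$

### C.2 Bounding the error potential

Define
$$\mathcal H(f)=Q\big(f^2W\,\mu^N((1+\psi^2)|\nabla\psi|^2)\big),\qquad\mathcal S(f)=1+Q(f^2\log_+f^2).$$

**Lemma 5.** *Let $K\ge1$ and $N\ge N_0(K)$. There is a positive function $b=b_t$ with $\int_{t_1}^Tb\le C_1$ such that every Lipschitz $f\ge0$ with $f^2\le N^K$ satisfies*
$$\mathcal H(f)\le N^{-1/3}Q(|\nabla f|^2)+C_1b\,\mathcal S(f),\qquad Q(f^2\mathcal V)\le Q(|\nabla f|^2)+C_1b\,\mathcal S(f).$$
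*The constant $C_1$ does not depend on $K$.*

*Proof.* Take $q=24(K+2)$ and $b=\|\hat\sigma\|_2+N^{-1/4}\|\hat\sigma\|_q+t^{-2}$. For $N\ge N_0(K)$, Lemma 4 bounds $\int b$ independently of $K$. Put
$$Z=\frac{\sqrt N}b\Big(|(\mu^N-\mu)(\hat\sigma)|+|(\mu^N-\mu)(\sigma\bar h+\dot h)|\Big).$$
Since $W\le CN$, we have $\Xi\le Cb(W+Z^2)$.

By Markov's inequality, $\mu(\hat\sigma>bN^{1/3})\le N^{-q/12}$. Discarding this set shifts the means in $Z$ by at most $CbN^{-q/24}$. Bernstein's inequality for the truncated variables therefore gives
$$\boldsymbol\mu\big(Z>y,\ \max_i\hat\sigma(x_i)\le bN^{1/3}\big)\le C\exp(-cy^2)\qquad(0\le y\le N^{1/6}).$$
Let $\Omega=\{Z\le N^{1/6},\ \max_i\hat\sigma(x_i)\le bN^{1/3}\}$. Then $\boldsymbol\mu(\exp(c\Xi/b)\mathbf 1_\Omega)\le C$ and $\boldsymbol\mu(\Omega^c)\le2N^{1-q/12}$.

On $\Omega$, use $xy\le x\log_+x+\exp y$. On $\Omega^c$, use $f^2\le N^K$, Cauchy–Schwarz and $\|\Xi\|_{L^2(\boldsymbol\mu)}\le CNb$. This yields
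$$Q(f^2\Xi)\le Cb\,\mathcal S(f). \tag{14}$$

In a single variable, $\Delta_\mu\psi=\sigma$ implies
$$\mu(f^2k'(\psi)|\nabla\psi|^2)=-\mu(f^2k(\psi)\sigma)-2\mu(fk(\psi)\nabla f\cdot\nabla\psi).$$
Apply this with $k(0)=0$ and $k'(s)=(1+s^2)\mathbf 1_{|s|\le N^{1/20}}$. Apply it again with $f=1$ and the complementary indicator. Using Young's inequality and $\mu(\exp|\psi|)\le C$, we get
$$\mu(f^2(1+\psi^2)|\nabla\psi|^2)\le CN^{3/10}\mu(|\nabla f|^2)+C\mu(f^2\hat\sigma)+CN^Kb\exp(-N^{1/20}/2).$$
Use this inequality in the variable $x_i$. Multiply by $W^i\exp(-G^i)\mathbf 1_{W^i\le N^{1/3}}$, integrate over the other variables, and average over $i$.

The sets $\{W^i>N^{1/3}\}$ contribute at most $CN^{K+1}\exp(-cN^{1/3})b$, because $\mu((1+\psi^2)|\nabla\psi|^2)\le Cb$. Hence
$$\mathcal H(f)\le CN^{-11/30}Q(|\nabla f|^2)+CQ(f^2\Xi)+b.$$
Together with (14), this proves the first claim. For the second, (11) and (13) give $Q(f^2\mathcal V)\le CQ(f^2\Xi)+\frac12Q(|\nabla f|^2)+C\mathcal H(f)$. $\square$

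### C.3 A truncated Rényi divergence

**Proposition 1.** *There are $\delta>0$ and $C$ with the following property. Let $M\ge1$, $N\ge N_0(M)$ and $\Lambda=N^{M/\delta}$. Then there are exponents $p=p(t)\in[1+\delta,2]$ such that, with $f=(R\wedge\Lambda)^{p/2}$,*
$$\sup_t\rho\big((R\wedge\Lambda)^{p-1}\big)+\int_{t_1}^TQ(|\nabla f|^2)\,\mathrm dt\le C.$$

*Proof.* We have $Q(R^p)=\boldsymbol\mu((\mathrm d\rho/\mathrm d\boldsymbol\mu)^p\exp((p-1)G))$. By Lemma 1 and Hölder's inequality, this is bounded at time $t_1$ for some fixed $p_1\in(1,2)$.

Set $\delta=(p_1-1)\exp(-2C_1^2)$, and take $b$ from Lemma 5 with $K=2M/\delta+1$. Let $p$ solve $\dot p=-2C_1b(p-1)$ with $p(t_1)=p_1$. Then $p\ge1+\delta$. Define
$$\Theta=R^p\quad\text{for }R\le\Lambda,\qquad\Theta=\Lambda^p+p\Lambda^{p-1}(R-\Lambda)\quad\text{for }R>\Lambda.$$
This function is locally $C^{1,1}$ in $R>0$, so (10) applies by approximation. It satisfies
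$$R\Theta'-\Theta=(p-1)f^2,\qquad\Theta''|\nabla R|^2=\frac{4(p-1)}p|\nabla f|^2,\qquad\partial_p\Theta\ge\tfrac12f^2\log_+f^2-1.$$
By (10) with $g=1$ and Lemma 5, the terms containing $Q(f^2\log_+f^2)$ cancel, and
$$\frac{\mathrm d}{\mathrm dt}Q(\Theta)\le(p-1)\big[3C_1b-Q(|\nabla f|^2)\big].$$
Integrate, and use $R(R\wedge\Lambda)^{p-1}\le\Theta\le R^p$. $\square$

*Proof of Theorem 2(i).* Proposition 1 gives $\rho(R>\Lambda/2)\le CN^{-M}$ and $Q((R\wedge\Lambda)^{1+\delta})\le C$. Since $Q\le\boldsymbol\mu$, Hölder's inequality proves the claim with $q_0=1+1/\delta$. $\square$

### C.4 The adjoint equation

Let $\phi$ be regular at time $T$, and consider
$$(\partial_s+L)\phi_s=h_s\cdot c_s,\qquad c_s=A_s\pi_s(\nabla h_s\nabla\phi_s)=-A_s\pi_s(h_sL\phi_s),\qquad\phi_T=\phi. \tag{15}$$
Equivalently, $\phi_s=P_{s,T}\phi-\int_s^Tc_t\cdot P_{s,t}h_t\,\mathrm dt$. This reduces (15) to a linear Volterra equation for $c$, so there is a unique smooth solution.

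**Lemma 6.** *We have $\|\phi_s\|_\infty\le C$ and, for every $q<\infty$,*
$$\int_{t_1}^T\Big(|c_s|+\pi(|\nabla\phi_s|^2)+\|L\phi_s\|_{L^q(\pi)}+\|L\phi_s\|_{L^q(\mu)}\Big)\mathrm ds\le C_q.$$

*Proof.* Let $\tilde h=h-\pi(h)$ and $\mathsf Mg=g+\tilde h\cdot A\pi(\tilde hg)$. On $L^2(\pi)$ we have $1\preceq\mathsf M\preceq C$. Up to an additive constant, $\dot\phi=-\mathsf ML\phi$. Put $J=\pi(|\nabla\phi_s|^2)$, $\tilde\phi=\phi_s-\pi(\phi_s)$, $k=\pi(\tilde h\tilde\phi)$, and
$$E=\pi(\tilde\phi\,\mathsf M^{-1}\tilde\phi)=\pi(\tilde\phi^2)-k\cdot(1+A\,\mathrm{Cov}_\pi h)^{-1}Ak\asymp\mathrm{Var}_\pi(\phi_s).$$
By Lemma 2 and (5),
$$\dot E=2J-\pi(\dot V\tilde\phi^2)+\mathcal O(s^{-1-a}E)\ge J-Cs^{-1-a}E,\qquad\dot J\ge2\pi(|L\phi_s|^2)-CJ/s.$$
Therefore, for $s\le s'$,
$$E(s)+\int_s^{s'}J\le CE(s'),\qquad J(s)+\int_s^{s'}\pi(|L\phi|^2)\le CJ(s'), \tag{16}$$
where the second bound requires $s'\le2s$. With $\mathsf d(s)=\min(s,T-s)$, it follows that $\mathsf d(s)J(s)\le CE(s+\mathsf d(s)/2)$.

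Cut $[t_1,T]$ into blocks at the points $2^{-j}T$ and $(1-2^{-j})T$, $j\ge1$. For a block $\mathcal B$ with right endpoint $s$, (16) gives
$$\varepsilon_{\mathcal B}:=\int_{\mathcal B}\|L\phi\|_{L^2(\pi)}\le C\sqrt{\mathsf d(s)J(s)}\le C.$$
Put $\tau=(T-s)/T^\kappa$. There are three cases.

1. Suppose $s\ge T/2$ and $\tau\le1$. Split $\phi=\phi^\delta+(\phi-\phi^\delta)$ as in (P3), with $\delta=\sqrt\tau$. By linearity and (16), $\mathsf d(s)J(s)\le C\sqrt\tau$.
2. Suppose $\kappa=1$ and $s<T/2$. By (P2), $J\ge cE/s$, and hence $E(s)\le C(s/T)^a$.
3. Suppose $\kappa=0$ and $\tau>1$. At most $C\log(2+\tau)$ blocks of this type meet $[s,T]$, and the blocks of the first type have bounded total contribution. By Duhamel's formula, $\|\phi_{s'}\|_\infty\le C\log(2+\tau)$ for $s'\ge s$. Then (16) and (P2) give
$$\tau E(s)\le C\int_s^TE\le C\tau^{1/2}+C\tau^{1-a}\log^2(2+\tau).$$

The bounds on $E$ in cases 2 and 3 do not require $s$ to be an endpoint. Hence $\sum_{\mathcal B}\varepsilon_{\mathcal B}^\theta\le C_\theta$ for every $\theta>0$. In particular, $\int|c_s|\,\mathrm ds\le C$ and $\|\phi_s\|_\infty\le C$.

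The same argument applies with $A$ replaced by zero, that is, to $P_{s,T}\phi$. For this function, Lemma 3 with $\alpha=0$ also gives $\|LP_{s,T}\phi\|_{L^{2q}(\pi)}\le C/\mathsf d(s)$. Interpolating on each block and summing,
$$\int_{t_1}^T\|LP_{s,T}\phi\|_{L^q(\pi)}\mathrm ds\le C_q.$$
This also holds for $h_t$ with terminal time $t$, so Duhamel's formula transfers it to $\phi_s$. Finally, $\|g\|_{L^q(\mu)}\le C\|g\|_{L^{2q}(\pi)}$, because $\pi(w^2)\le C$. $\square$

### C.5 The bias of one particle

**Proposition 2.** *If $\phi$ is regular at time $T$, then $|\mathbb E\mu^N_T(\phi)-\mu_T(\phi)|\le C/N$.*

*Proof.* Let $\mathsf r=\mathsf r(s)\ge0$ denote a function, changing from line to line, with $\int_{t_1}^T\mathsf r\le C$. Inside $Q(\cdot)$, one-particle functions are evaluated at $x_1$. Subtract $\mu_s(\phi_s)$ from the solution of (15). Then $\mu(\phi)=0$ and $(\partial_s+L)\phi=\bar h\cdot c$.

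**Step 1: truncation.** Take $\Lambda$, $p$ and $f$ from Proposition 1 with $M=3$. Let $\chi$ be smooth and concave, equal to the identity on $[0,\Lambda/2]$, constant on $[\Lambda,\infty)$, and such that $|\chi''|\le C/\Lambda$. Set $S=\chi(R)$ and $f_0=\sqrt{1+S}$. Then $|\nabla f_0|\le C|\nabla f|$, $\mathcal S(f_0)\le C$, and
$$Q(R-S)\le CN^{-3},\qquad Q(f_0^2\Psi)\le C\|\Psi\|_{L^{q_0}(\boldsymbol\mu)}. \tag{17}$$

For Lipschitz $j\ge0$, integration by parts and the boundedness of $\phi$ give
$$\begin{aligned}\mu(j|\nabla\psi|^2)&\le\mu\big(j\hat\sigma+|\nabla j||\psi||\nabla\psi|\big),\\\mu(j|\nabla\phi|^2)&\le C\mu\big(j|L\phi|+j|\nabla\psi|^2+|\nabla j||\nabla\phi|\big).\end{aligned}\tag{18}$$
Taking $j=1$ shows that $\mu(|\nabla\phi|^2)\le\mathsf r$. We claim that
$$NQ(|\nabla_1f_0|^2)+Q\big(f_0^2W[(1+\psi^2)|\nabla\psi|^2+|L\phi|+|\nabla\phi|^2]\big)\le\mathsf r. \tag{19}$$
The first two terms are bounded by symmetry, Proposition 1 and Lemma 5. The third is bounded by (17) and Lemma 6. For the last, take $j=f_0^2$ in the second line of (18) and apply Young's inequality. Then multiply by $W^1\exp(-G^1)$, integrate over $x_2,\dots,x_N$, and use $W^1\le CN$ in the term containing $\nabla_1f_0$.

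**Step 2: evolution.** Let $\zeta=\chi(R)-R\chi'(R)$, so that $0\le\zeta\le S$. By (10), an integration by parts, and (12),
$$\frac{\mathrm d}{\mathrm ds}Q(\phi S)=Q(Se)\cdot c+Q(\gamma_1S\Delta_\mu\phi)+Q(\gamma_1\nabla\phi\cdot\nabla_1S)-Q\big(\phi[\chi''|\nabla R|^2+\zeta\mathcal V]\big). \tag{20}$$
The first term is $\beta\cdot c+\mathcal O(\mathsf r/N)$ by (17). The third is $\mathcal O(\mathsf r/N)$ by (11), (19) and Cauchy–Schwarz.

The last term is supported on $\{R\ge\Lambda/2\}$. Since $\Lambda^{1-p}\le N^{-3}$,
$$|\chi''||\nabla R|^2\le CN^{-3}|\nabla f|^2,\qquad\zeta\le CN^{-3/2}ff_0,\qquad|\nabla\zeta|\le CN^{-3/2}f_0|\nabla f|.$$
Apply (13) to $\phi\zeta$. Then Cauchy–Schwarz and (19) give
$$|Q(\phi\zeta\mathcal V)|\le CN^{-3/2}\Big[\sqrt{Q(f^2)Q(f_0^2\Xi^2)}+\sqrt{\mathcal H(f_0)Q(|\nabla f|^2)}+\sqrt{\mathcal H(f)\,\mathsf r}\Big].$$
Here $Q(f^2)\le C$, and $\mathcal H(f)\le\mathsf r\log N$ by Lemma 5. Also $Q(f_0^2\Xi^2)\le C\|\hat\sigma\|_{4q_0}^2$, by (17) and the Marcinkiewicz–Zygmund inequality. So the last term of (20) is $\mathcal O(\mathsf r/N)$.

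**Step 3: the second term.** By (11), $\gamma_1=(1+\gamma_1)Ae^1\cdot\bar h+\mathcal O(W/N)$. Define
$$g(x_1)=\int e^1\,S\exp(-G^1)\,\mu(\mathrm dx_2)\cdots\mu(\mathrm dx_N).$$
Then (17) and (19) give
$$Q(\gamma_1S\Delta_\mu\phi)=\mu(Ag\cdot\bar h\,\Delta_\mu\phi)+\mathcal O(\mathsf r/N),\qquad\mu(g)=\beta+\mathcal O(1/N).$$
We show that $g$ may be replaced by its mean. For a function $k$, put $\bar k=k-\mu(k)$. By symmetry and (17),
$$\mu(g\bar k)=Q(Se\,\mu^N(\bar k))+\mathcal O\big(Q(SW|\bar k|)/N\big)=\mathcal O(\|k\|_{2q_0}/N).$$
Let $j=|g-\mu(g)|$. Choosing the sign of $k$ for each component of $g$ gives $\mu(j|k|)\le C\|k\|_{2q_0}/N$. Differentiating the definition of $g$ and using (19),
$$\mu(|\nabla j||k|)\le CN^{-1/2}Q\big(\sqrt Wf_0|\nabla_1f_0||k|\big)\le N^{-1}\sqrt{\mathsf r\,Q(f_0^2Wk^2)}.$$
Insert these two bounds into the first line of (18), and then into the second. By (19) and Lemmas 4 and 6,
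$$\mu\big(j[|L\phi|+|\nabla\psi|^2+|\nabla\phi|^2]\big)\le\mathsf r/N.$$
Hence $\mu(j|\Delta_\mu\phi|)\le\mathsf r/N$. Since also $\mu(|\Delta_\mu\phi|)\le\mathsf r$, the second term of (20) equals $-A\beta\cdot\mu(\nabla h\nabla\phi)+\mathcal O(\mathsf r/N)$.

**Step 4: conclusion.** Integrate (20), using Lemma 1 at $t_1$ and (17) at both endpoints:
$$|\mathbb E\mu^N_T(\phi)-\mu_T(\phi)|\le\frac CN+C\int_{t_1}^T\Gamma_s|\beta_s|\,\mathrm ds,\qquad\Gamma=|(\pi-\mu)(\nabla h\nabla\phi)|. \tag{21}$$
Since $|\nabla h|\le C$, we have $\int\Gamma^2\le C$. Integration by parts also gives
$$\Gamma\le C\|w-1\|_{L^{3/2}(\pi)}\|L\phi\|_{L^3(\pi)}+C\sqrt I\,\|\nabla\phi\|_2.$$
By Lemmas 2 and 6, $\int_t^T\Gamma\le Ct^{-a}$.

Apply (21) to the components of $h_t$ at every terminal time $t\le T$, and let $\beta^*(t)=\sup_{s\le t}|\beta_s|$. Splitting the integral at a sufficiently large constant $T_0$ gives
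$$\beta^*(t)\le\frac CN+\frac12\beta^*(t)+C\Big(\int_1^{t\wedge T_0}\beta^*(s)^2\,\mathrm ds\Big)^{1/2}.$$
Grönwall's inequality yields $\beta^*\le C/N$, and (21) finishes the proof. $\square$

## D Auxiliary lemma and end of the proof

**Lemma 7.** *Let $\Phi$ have a bounded second variation, and let $\mu^N$ be the empirical measure of i.i.d. samples $x_1,\dots,x_N$ from $\mu$. With $\phi=\mathbb E\frac{\delta\Phi}{\delta\mu}(\mu^N)$,*
$$\big\|\Phi(\mu^N)-\Phi(\mu)-(\mu^N-\mu)(\phi)\big\|_{L^q(\mu^{\otimes N})}\le C_q/N\qquad(2\le q<\infty),$$
*where $C_q$ does not depend on $\mu$.*

*Proof.* Let $\mu^s=\mu+s(\mu^N-\mu)$, and let $x_1'$ be an independent copy of $x_1$. Then
$$\mathbb E\Phi(\mu^N)-\Phi(\mu)=\int_0^1\mathbb E\Big[\frac{\delta\Phi}{\delta\mu}(\mu^s)(x_1)-\frac{\delta\Phi}{\delta\mu}(\mu^s)(x_1')\Big]\mathrm ds.$$
Exchanging $x_1$ and $x_1'$ changes $\mu^s$ by $\mathcal O(1/N)$ in total variation, so this expression is $\mathcal O(1/N)$.

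Put $\phi_N(x)=N(\mathbb E[\Phi(\mu^N)\mid x_1=x]-\mathbb E\Phi(\mu^N))$. By Taylor's formula, $\phi_N=\phi-\mu(\phi)+\mathcal O(1/N)$ uniformly. Let $d_i$ be the martingale differences of $\Phi(\mu^N)-\mathbb E\Phi(\mu^N)-\mu^N(\phi_N)$ as the samples are revealed in order. For fixed $x_i$, the variable $d_i$ has mean zero, and changing any other sample changes it by $\mathcal O(N^{-2})$. McDiarmid's inequality gives $\|d_i\|_{L^q}\le C_qN^{-3/2}$. Burkholder's inequality then bounds $\sum_id_i$ by $C_q/N$ in $L^q$. $\square$

*Proof of Theorem 2(ii).* Return to $\mathbb R^d$ and the original variables. By Lemma 1, Proposition 2 and (P3), the bias is $\mathcal O(1/N)$ uniformly in time for smooth members of $\mathcal C$ under (A), and for all neurons under (B). Approximation and linearity extend this to $\mathcal C$ and to averages of its members. It therefore holds for the function $\phi$ of Lemma 7 with $\mu=\mu_t$. The remainder in Lemma 7 is bounded, and Theorem 2(i) shows that its expected absolute value under $\rho_t$ is $\mathcal O(1/N)$. $\square$
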